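# Bayes-Optimal Learning of Multi-Index Models by Empirical Risk Minimization with Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that Bayesian prediction in a high-dimensional multi-index model can be replaced by the minimization of an empirical risk with plain weight decay. The inputs and weights are Gaussian, and the number of samples is proportional to the dimension. The number of indices is fixed but arbitrary. The link is any measurable likelihood that is bounded away from zero and infinity. We specify a weakly convex loss with one matrix parameter and prove that, once this parameter is tuned, every global minimizer yields the Bayes predictor asymptotically. This holds wherever the Bayes learning curve has no jump, including the phases in which message passing is suboptimal. The main tool is a Gaussian comparison inequality for nonconvex losses of several indices. We also cover noiseless classification by randomizing a small fraction of the labels.

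## 1 Introduction

A predictor can be learned from data in two ways: (i) by averaging over a posterior distribution, which is statistically optimal; or (ii) by minimizing a regularized empirical risk, which is the common practice. The two agree when samples are abundant. When the number of samples is only proportional to the dimension, the usual losses, including the negative log-likelihood, are generally suboptimal. One may then ask whether the deficit is inherent to empirical risk minimization (ERM) or is due to the choice of loss.

For models with a single index, this question goes back to Kinouchi and Caticha [1] and was taken up in robust regression by Bean et al. [2]. Advani and Ganguli [3] gave a heuristic construction of an optimal loss for log-concave models, based on the inversion of a Moreau envelope. Aubin et al. [4] developed it for perceptrons. The construction turns the fixed points of Bayesian message passing into stationary points of the empirical risk. This identifies the minimizer when the problem is convex, but not otherwise.

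The question has remained open for multi-index models, in which the label depends on $K$ linear features of the input. Examples are neural networks with $K$ units in their first layer [5] and multiclass classifiers [6]. There are three obstacles.

1. The relevant losses are nonconvex. The sharp analyses of nonconvex ERM in [7, 8] concern a single index and rely on the behavior of message passing. The Kac–Rice method [9] allows several indices, but leads to a variational problem that must be solved for each model. See [10] for a survey.
2. The proof of Gordon's inequality [11], the standard source of global lower bounds, uses a sign that is lost when overlaps are matrices.
3. In the so-called hard phases, message passing does not reach the Bayes error [5, 12].

Our contribution is to show that the deficit is due to the loss alone (Theorem 1). We assume no log-concavity, no stability condition, and no replica formula. Our objective function is a Thouless–Anderson–Palmer free energy with frozen covariance, and the proof shows that its minimum is the negative log-evidence to leading order. Formulas of this kind have been studied for linear models in [13, 14]. The result is statistical: we do not claim that the minimizer can be computed efficiently.

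Section 2 introduces the model and the loss. In Section 3, we state the main theorem and deduce it from two bounds on the objective. Section 4 is devoted to the comparison inequality, and Section 5 to the proofs of the two bounds.

## 2 Mathematical Preliminaries

We write $\|\cdot\|$ for the Euclidean or Frobenius norm. Limits are taken as $d\to\infty$ with $K$ fixed, and $o_P(\cdot)$ refers to convergence in probability. The letter $C$ denotes constants that do not depend on $d$.

### 2.1 Multi-Index Model and Bayes Predictor

The unknown matrix $W_0\in\mathbb R^{d\times K}$ has the standard Gaussian law $\gamma$. The inputs $x_i\sim N(0,I_d/d)$ are independent and form the rows of $X$. The label $y_i$ has density $P(\cdot\,|\,W_0^\top x_i)$ with respect to a probability measure $\nu$ on a standard Borel space. The link $P$ is known and measurable, with
$$e^{-\kappa}\le P(y|z)\le e^{\kappa}.\tag{1}$$
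This includes every classification rule with uniform label noise. It also includes every bounded regression function with Laplace, logistic, or Student noise.

Let $D_n$ denote the first $n$ samples and $\mu$ the posterior. The evidence is
$$Z=\int\prod_{i\le n}P(y_i|W^\top x_i)\,\gamma(dW).$$
It is the density of the law of $D_n$ with respect to the *null law*, under which the labels are i.i.d. with law $\nu$ and independent of $X$. The Bayes predictor is $p_n(y|x)=\int P(y|W^\top x)\mu(dW)$.

For conditional densities $p,q$ and a fresh input $x$, we set
$$\mathrm{KL}(p\|q)=\mathbb E_x\!\int p\log\frac pq\,d\nu,\qquad \mathrm{Ent}(p)=-\mathbb E_x\!\int p\log p\,d\nu,\qquad \|p\|_{L_2}^2=\mathbb E_x\!\int p^2d\nu .$$
All our densities satisfy (1). On this class, $\mathrm{Ent}$ is Lipschitz in $L_2$ and
$$\tfrac12e^{-\kappa}\|p-q\|_{L_2}^2\le \mathrm{KL}(p\|q)\le\tfrac12e^{\kappa}\|p-q\|^2_{L_2}.\tag{2}$$
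The Bayes learning curve $r(n)=\mathbb E\,\mathrm{Ent}(p_n)$ is bounded and nonincreasing. Any predictor $q$ learned from $D_n$ has expected test log-loss $r(n)+\mathbb E\,\mathrm{KL}(p_n\|q)$.

### 2.2 Loss Associated with a Link

For a $K\times K$ matrix $\Delta\succ0$ and $g\sim N(0,I_K)$, we define
$$P_\Delta(y|\omega)=\mathbb E\,P(y|\omega+\Delta^{1/2}g),\qquad V_\Delta(y,\omega)=-\log P_\Delta(y|\omega),$$
$$\ell_\Delta(y,z)=\max_{e\in\mathbb R^K}\Big(V_\Delta(y,z+e)-\tfrac12e^\top\Delta^{-1}e\Big).\tag{3}$$
By (1), $V_\Delta$ has bounded derivatives of each order in $(\omega,\Delta)$, uniformly in $y$ and locally uniformly in $\Delta$. Hence $\ell_\Delta$ is Lipschitz in $z$, and $|\ell_\Delta|\le\kappa$. Moreover, $\nabla^2V_\Delta\preceq\Delta^{-1}$, since the difference is a covariance matrix.

The loss (3) is the multivariate form of the one in [3, 4]. It is weakly convex, and its proximal map is a posterior mean, as in [15]. Our objective is
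$$F_\Delta(W)=\sum_{i=1}^n\ell_\Delta(y_i,W^\top x_i)+\tfrac12\|W\|^2+d\,c(\Delta),\tag{4}$$
where the constant $c(\Delta)=\frac12(\operatorname{tr}\Delta-K-\log\det\Delta)$ does not affect the minimizers. A matrix $W$ yields the predictor $p_W(y|x)=P_\Delta(y|W^\top x)$. We have $\mathrm{Ent}(p_W)=h(W^\top W/d,\Delta)$ for a bounded continuous function $h$.

### 2.3 Regularity of the Posterior

A network has symmetries, such as the permutation of its units. We break them with a weak observation $\xi=\sqrt t\,W_0+G$, where $G$ is an independent standard Gaussian matrix. This device is standard [16] and appears only in the analysis. The subscript $\xi$ indicates that $\xi$ is added to the data.

By the chain rule, $\sum_{j=n}^{n+k-1}(r(j)-r_\xi(j))$ is at most the mutual information $I(W_0;\xi)$. Monotonicity then gives
$$r(n+k)-I(W_0;\xi)/k\le r_\xi(n)\le r(n).\tag{5}$$
Let $m$ and $\mathrm{Cov}$ be the mean and the $dK\times dK$ covariance of $\mu_\xi$, and put
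$$\hat Q=m^\top m/d,\qquad \hat\Delta=\frac1d\int (W-m)^\top(W-m)\,\mu_\xi(dW),\qquad q(y|x)=P_{\hat\Delta}(y|m^\top x).$$

**Lemma 1.** *If $n\le\bar\alpha d$, then there is a deterministic $t\le d^{-1/2}$ with the following properties.*

1. *$I(W_0;\xi)=o(d)$, $\mathrm{KL}(\mu_\xi\|\mu)=o_P(d)$, and $\|\mathrm{Cov}\|=o_P(d)$.*
2. *Let $W^1,W^2$ be independent draws from $\mu_\xi$. Then $W^{1\top}W^1/d=I+o_P(1)$, while $W^{1\top}W^2/d$ and $m^\top W^1/d$ equal $\hat Q+o_P(1)$.*
3. *$\hat\Delta=I-\hat Q+o_P(1)$ and $c(\hat\Delta)\le2\kappa\bar\alpha+o_P(1)$.*
4. *$\|p_{n,\xi}-q\|_{L_2}=o_P(1)$. In particular, $r_\xi(n)=\mathbb E\,h(\hat Q,\hat\Delta)+o(1)$.*

*Proof.* The identity $\frac{d}{dt}\mathbb E\operatorname{tr}\mathrm{Cov}=-\mathbb E\|\mathrm{Cov}\|^2$ for Gaussian channels (see [16]) provides a $t\le d^{-1/2}$ with $\mathbb E\|\mathrm{Cov}\|^2\le Kd^{3/2}$. Also, $\mathbb E\,\mathrm{KL}(\mu_\xi\|\mu)\le I(W_0;\xi)\le K\sqrt d/2$. This proves Item 1.

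Given the data and $\xi$, the entries of $(W^1-m)^\top(W^2-m)$ and $m^\top(W^1-m)$ have second moments at most $\|\mathrm{Cov}\|^2$ and $\|m\|^2\|\mathrm{Cov}\|$, respectively. Since $W^1$ has marginal law $\gamma$, we obtain Item 2 and the first part of Item 3. The second part follows from the maximum-entropy property of Gaussians and from $d\mu/d\gamma\le e^{2\kappa n}$:
$$d\,c(\hat\Delta)\le\mathrm{KL}(\mu_\xi\|\gamma)\le\mathrm{KL}(\mu_\xi\|\mu)+2\kappa n .$$

For Item 4, note that $\|p_{n,\xi}-q\|^2_{L_2}$ is the average over $W^1,W^2$ of
$$\mathbb E_x\int\big(P(y|z^1)-P_{\hat\Delta}(y|\omega)\big)\big(P(y|z^2)-P_{\hat\Delta}(y|\omega)\big)\nu(dy),$$
where $(z^1,z^2,\omega)=(W^{1\top}x,W^{2\top}x,m^\top x)$. The covariance of this Gaussian vector is within $o_P(1)$ of that of $(\omega+u^1,\omega+u^2,\omega)$ with independent $u^l\sim N(0,\hat\Delta)$. For the latter vector, the expression vanishes. This proves the claim when $P$ is continuous in $z$. The general case follows by approximation in $L_2(\nu\otimes N(0,I))$, because the laws of $z^l$ and $\omega+u^l$ approach $N(0,I)$ in total variation. ∎

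**Lemma 2.** *Let $n=O(d)$. Suppose that $f(D_n)$ is invariant under a common orthogonal transformation of the inputs and changes by at most $C$ when one sample is replaced. Then $f(D_n)$ is within $o_P(d)$ of a deterministic sequence.*

*Proof.* Write $W_0=\sqrt d\,OB$ with $O^\top O=I$ and $B=(W_0^\top W_0/d)^{1/2}\to I$. As $B\to I$, we have $\mathbb E_g\int|P(y|Bg)-P(y|g)|\,d\nu\to0$, again by approximation with continuous functions. We can therefore couple the labels with those generated by $\sqrt d\,O$ so that only $o_P(d)$ of them differ. Given $O$, the modified samples are independent, and the law of $f$ does not depend on $O$. The bounded-differences inequality concludes the proof. ∎

## 3 Optimality Theorem for Weight-Decay Minimization

**Theorem 1.** *Suppose that we are given:*

- *a number $K\ge1$ of indices and a link that satisfies (1);*
- *sample sizes $n=n(d)$ with $n/d\to\alpha\in(0,\infty)$;*
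- *an optimization tolerance $0\le\tau_d=o(d)$.*

*Let $\mathcal S_\Delta=\{W:F_\Delta(W)\le\min F_\Delta+\tau_d\}$. Define the excess risk of tuned ERM and the jump of the learning curve by*
$$\mathcal E_d(n)=\inf_{0\prec\Delta\preceq I}\ \mathbb E\sup_{W\in\mathcal S_\Delta}\mathrm{KL}(p_n\|p_W),\qquad J=\lim_{\epsilon\downarrow0}\limsup_{d\to\infty}\big(r(n-\lfloor\epsilon d\rfloor)-r(n+\lfloor\epsilon d\rfloor)\big).$$
*Then*
$$\limsup_{d\to\infty}\mathcal E_d(n)\le9e^{2\kappa}J .$$
*In particular, if $J=0$, then there are deterministic matrices $\Delta_d$ for which all global minimizers of (4) are asymptotically Bayes-optimal.*

By Pinsker's inequality, optimality extends to every bounded test loss, such as the misclassification rate. Since $r$ is bounded and monotone, jumps are exceptional; Corollary 1 makes this precise.

### 3.1 Two Bounds on the Objective

The first bound shows that the objective reaches the negative log-evidence.

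**Proposition 1.** *Every sequence of dimensions has a subsequence along which the following holds for some $Q\succeq0$ with $\Delta=I-Q\succ0$:*
$$\min F_\Delta\le-\log Z+o_P(d),\qquad h(Q,\Delta)\ge r(n+\lfloor\epsilon d\rfloor)-o(1)\quad\text{for every }\epsilon>0 .$$

The second bound shows that this value cannot be improved and that wrong predictions carry an extra cost. Fix $\epsilon\in(0,\alpha)$, and put $k=\lfloor\epsilon d\rfloor$ and $n_1=n-k$. Let $\xi,m,q$ be given by Lemma 1 for the first $n_1$ samples. Let $\Pi$ be the orthogonal projector onto the column space of $m$, and define
$$\bar p_W(y|x)=\mathbb E_x[\,p_W(y|x)\mid\Pi x\,]=P_{\Delta+W^\top(I-\Pi)W/d}\big(y\,\big|\,W^\top\Pi x\big).\tag{6}$$

**Proposition 2.** *Fix $\Delta\succ0$, $A\succ0$, and $R>0$. Uniformly over $\|W\|^2\le Rd$,*
$$F_\Delta(W)+\frac d2\Big(\operatorname{tr}\big[(A-I)(W^\top W/d+\Delta)\big]-\log\det A\Big)\ge-\log Z+k\,\mathrm{KL}(q\|\bar p_W)-o_P(d).$$

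### 3.2 Proof of Theorem 1

It suffices to work along a subsequence given by Proposition 1, with its matrices $Q$ and $\Delta$. Comparison with $W=0$ shows that $\|W\|^2\le4\kappa n+2\tau_d$ on $\mathcal S_\Delta$. All estimates below are uniform over $\mathcal S_\Delta$, where $F_\Delta\le-\log Z+o_P(d)$.

Proposition 2 with $A=I$ gives
$$\mathrm{KL}(q\|\bar p_W)=o_P(1).\tag{7}$$
With $A=I\pm\eta E$, where $E$ is symmetric and $\eta$ is small, it gives $|\operatorname{tr}E(W^\top W/d-Q)|\le C\eta+o_P(1)$. Hence $W^\top W/d=Q+o_P(1)$.

Because $\bar p_W$ is a conditional expectation of $p_W$, it follows that
$$\mathrm{KL}(p_W\|\bar p_W)=\mathrm{Ent}(\bar p_W)-\mathrm{Ent}(p_W)=\mathrm{Ent}(q)-h(Q,\Delta)+o_P(1).$$
Put $j=r(n-k)-r(n+k)$. Lemma 1, Proposition 1, and (5) show that the right-hand side has expectation at most $j+o(1)$. By (5), the same bound holds for
$$\mathbb E\,\mathrm{KL}(p_{n,\xi}\|p_{n_1,\xi})=r_\xi(n_1)-r_\xi(n)\quad\text{and}\quad\mathbb E\,\mathrm{KL}(p_{n,\xi}\|p_n)=r(n)-r_\xi(n).$$

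Now consider the chain
$$p_W,\quad\bar p_W,\quad q,\quad p_{n_1,\xi},\quad p_{n,\xi},\quad p_n .$$
Its second and fourth steps have vanishing $L_2$ length, by (7) and Lemma 1. By (2), each of the other three has mean-square length at most $2e^\kappa j+o(1)$. The triangle inequality and (2) yield $\mathcal E_d(n)\le9e^{2\kappa}j+o(1)$. We conclude by letting $\epsilon\downarrow0$. ∎

### 3.3 Whole Learning Curves and Noiseless Labels

**Corollary 1.** *Under (1) alone, $\frac1d\sum_{n\le\bar\alpha d}\mathcal E_d(n)\to0$ for every $\bar\alpha>0$.*

*Proof.* By Helly's theorem, every sequence of dimensions has a subsequence along which $\alpha\mapsto r(\lfloor\alpha d\rfloor)$ converges to a monotone function. At each continuity point of the limit, $J=0$ along this subsequence. Theorem 1 and dominated convergence give the claim. ∎

**Corollary 2.** *Consider any link, possibly deterministic, on a finite label set. Replace each training label by a uniform one with probability $\theta$, and apply tuned ERM for the resulting link. Then the expected total-variation distance to the Bayes predictor of the original model, averaged over $n\le\bar\alpha d$, tends to zero as $d\to\infty$ and then $\theta\to0$.*

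*Proof.* We mark randomized quantities with a tilde and write $\mathsf H$ for the Shannon entropy. By Corollary 1, ERM approximates the law of $\tilde y$ given $(x,\tilde D_n)$. The expected divergence of the law of $\tilde y$ given $(x,D_n)$ from this law is
$$\mathsf H(\tilde y|x,\tilde D_n)-\mathsf H(\tilde y|x,D_n)\le\mathsf H(\tilde y|x,\tilde D_n)-\mathsf H(y|x,D_n).$$
Summed over $n<N$, the right-hand side equals $\mathsf H(\tilde y_{1:N}|X)-\mathsf H(y_{1:N}|X)\le N\,\mathsf H(\tilde y|y)$, and $\mathsf H(\tilde y|y)\to0$ with $\theta$. Finally, given $(x,D_n)$, the laws of $\tilde y$ and $y$ are within $\theta$ of each other. ∎

## 4 Comparison Inequality for Several Indices

Fix $\Delta\succ0$ and a finite deterministic set $\mathcal W\subset\mathbb R^{d\times K}$. Let $H$ be a standard Gaussian $d\times K$ matrix that is independent of everything else. For $\Gamma\succeq0$, put
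$$\phi_\Gamma(W)=\langle H\Gamma^{1/2},W\rangle-\tfrac12\operatorname{tr}(\Gamma W^\top W).$$
We measure the size of a family of bounded random weights $a(W)\ge0$ by
$$\mathsf N(a)=\sup_{\Gamma\succeq0}\ e^{-\frac d2\operatorname{tr}(\Gamma\Delta)}\ \mathbb E\max_{W\in\mathcal W}a(W)e^{\phi_\Gamma(W)} .$$
This variant of the Wills functional [17] is monotone and subadditive, and $\mathsf N(a)\ge\mathbb E\max a$.

For $a(W)=\exp(-\frac12\operatorname{tr}(AW^\top W))$, maximization over all matrices bounds the expectation by $(\det(A+\Gamma)/\det A)^{d/2}$. Since $\log\det((A+\Gamma)\Delta)\le\operatorname{tr}((A+\Gamma)\Delta)-K$, we obtain
$$\log\mathsf N\big(e^{-\frac12\operatorname{tr}(AW^\top W)}\big)\le\frac d2\big(\operatorname{tr}(A\Delta)-K-\log\det(A\Delta)\big).\tag{8}$$

**Theorem 2.** *Fix $R\ge1$ and let $\mathcal G$ be a $\sigma$-field. Suppose that:*

- *$n\le Rd$, $|\mathcal W|\le e^{Rd}$, and $\|W\|^2\le Rd$ on $\mathcal W$;*
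- *the labels, the weights $a$, an orthogonal projector $\Pi$ of rank at most $K$, and $X\Pi$ are $\mathcal G$-measurable;*
- *given $\mathcal G$, the rows of $X(I-\Pi)$ are independent with law $N(0,(I-\Pi)/d)$;*
- *$a$ vanishes on the event $\|X\Pi\|^2>R$.*

*Then, with $\bar p_W$ defined by (6),*
$$\mathsf N\Big(a(W)\prod_{i=1}^n\frac{e^{-\ell_\Delta(y_i,W^\top x_i)}}{\bar p_W(y_i|x_i)}\Big)\le e^{o(d)}\,\mathsf N(a),$$
*where the $o(d)$ term depends only on $K,\kappa,\Delta,R$.*

The proof runs Gordon's interpolation on exponential moments, as in Stojnic's lifting [18]. We evaluate its derivative only at a maximum over auxiliary parameters. First-order optimality there controls the symmetric part of the overlaps. Second-order optimality yields identities of Ghirlanda–Guerra type, following an idea of Mourrat [19], and these eliminate the skew part.

*Proof.* Fix $\epsilon>0$. We shall choose constants $\theta<1$, $\beta\ge2$, $\delta$, $S$, and $\eta$ in this order, independently of $d$.

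**Step 1: Reduction to one cell.** Write $\Pi=OO^\top$, where the $K$ columns of $O$ are orthonormal or zero, and put $U=(I-\Pi)W$. The pair $(O^\top W/\sqrt d,\ U^\top U/d)$ lies in a fixed compact set. We partition this set into a bounded number of cells of diameter at most $\eta$. By subadditivity, we may assume that $a$ is supported on one cell. Let $(B,Q)$ with $Q\succeq0$ be a point of that cell, and define
$$V_i(z)=V_\Delta(y_i,\sqrt d\,B^\top O^\top x_i+z),\qquad k_i=\mathbb E_g\,e^{-V_i(Q^{1/2}g)},$$
$$\lambda_{i,t}(z)=\max_e\Big(V_i(z+te)-\frac t2e^\top\Delta^{-1}e\Big),\qquad 0\le t\le1 .$$
On the support of $a$, the Lipschitz bounds allow us to replace $\ell_\Delta(y_i,W^\top x_i)$ by $\lambda_{i,1}(U^\top x_i)$, and $\bar p_W(y_i|x_i)$ by $k_i$. The total cost is a factor $e^{C\eta d}$. In $U^\top x_i$, we may also replace the $x_i$ by independent vectors $x_i'\sim N(0,I/d)$ that are independent of $\mathcal G$. With $b=a/\prod_ik_i$, it remains to prove that
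$$\mathsf N\big(b\,e^{-\sum_i\lambda_{i,1}(U^\top x_i')}\big)\le e^{2\epsilon d+O(1)}\,\mathsf N(a).\tag{9}$$

For $0<t\le\theta$, the maximization that defines $\lambda_{i,t}$ is strongly concave, because $\nabla^2V_i\preceq\Delta^{-1}$. Its solution satisfies $e=\Delta\nabla V_i(z+te)$. Hence $\lambda_{i,t}$ is smooth on $[0,\theta]\times\mathbb R^K$, with $\|\nabla\lambda_{i,t}\|\le C$ and $\|\nabla^2\lambda_{i,t}\|\le C_\theta$. Moreover,
$$\partial_t\lambda_{i,t}=\tfrac12\nabla\lambda_{i,t}^\top\Delta\nabla\lambda_{i,t},\qquad\lambda_{i,0}=V_i,\qquad\lambda_{i,\theta}\le\lambda_{i,1}.\tag{10}$$

**Step 2: Interpolation.** For two matrices $U^1,U^2$, let $M^{12}=U^{1\top}U^2/d$. We use a finite list of positive-semidefinite kernels $c_j(U^1,U^2)$, each rescaled so that $|c_j|\le1$ on the ball $\|U\|^2\le Rd$. The list contains:

- the kernels $w^\top M^{12}w$, where $w$ is a coordinate vector or a sum of two of them;
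- for each pair of columns $f<f'$, the kernels $\operatorname{Re}(\rho^p\bar\rho^{\,p'})$ with $p+p'\le N_0$, where $\rho=\langle u^1,u^2\rangle$ is the Hermitian product of the vectors $u^l=(U^l_f+\mathrm iU^l_{f'})/\sqrt d$.

Here, $N_0$ is given by Lemma 3 of the appendix for the parameters $(1/\beta,R,\delta)$. Each kernel is an inner product of tensor features of $U$. Pairing these features with independent standard Gaussian tensors gives processes $\psi_j(U)$ with covariances $c_j$.

For $t\in[0,1]$, $\Gamma\succeq0$, $s_j\in[0,3S]$, and independent $g_i\sim N(0,I_K)$, set
$$\mathcal H(W)=\log b(W)-\sum_i\lambda_{i,\theta t}\big(\sqrt t\,U^\top x_i'+\sqrt{1-t}\,Q^{1/2}g_i\big)+\phi_\Gamma(W)+\sum_js_j\psi_j(U),$$
$$\Phi(t,\Gamma,s)=\log\mathbb E\Big(\sum_{W\in\mathcal W}e^{\beta\mathcal H(W)}\Big)^{1/\beta}.$$
We may assume that $a$ is not almost surely zero. We write $\langle\cdot\rangle$ for the following expectation. First, tilt the law of all random variables by $(\sum_We^{\beta\mathcal H})^{1/\beta}$. Then, draw replicas $W^1,W^2,\dots$ independently with probabilities proportional to $e^{\beta\mathcal H}$. Superscripts refer to these replicas, which are exchangeable.

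Since $\mathbb Ee^{\phi_\Gamma(W)}=1$, the function $\Phi$ is bounded above uniformly in $\Gamma$. Therefore,
$$\Psi(t,\Gamma,s)=\Phi(t,\Gamma,s)-\frac d2\operatorname{tr}(\Gamma\Delta)-\beta\sum_j(s_j-S)^2-\epsilon\,d\,t$$
attains its maximum. In Steps 3–5, we work at a maximizer and show that $t=0$.

**Step 3: Optimality in $\Gamma$.** By Gaussian integration by parts, the derivative of $\Phi$ in a direction $\Lambda\succeq0$ is
$$\frac{\beta-1}4\big\langle\operatorname{tr}\big[\Lambda(W^1-W^2)^\top(W^1-W^2)\big]\big\rangle .$$
At the maximizer, this is at most $\frac d2\operatorname{tr}(\Lambda\Delta)$. Projection by $I-\Pi$ can only decrease a Gram matrix, so
$$(\beta-1)\langle D^{12}\rangle\preceq\Delta,\qquad\text{where }D^{12}=\frac1{2d}(U^1-U^2)^\top(U^1-U^2)\succeq0.\tag{11}$$

**Step 4: Optimality in $s$.** Put $\zeta=1/\beta$. Let $\varphi$ be a function of $L$ replicas with $|\varphi|\le1$. It may depend on all the randomness except the Gaussian tensors. Integration by parts gives
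$$\langle\varphi\,\psi_j(U^1)\rangle=\beta s_j\Big\langle\varphi\Big(\sum_{l=1}^Lc_j^{1l}-(L-\zeta)c_j^{1,L+1}\Big)\Big\rangle.\tag{12}$$
In particular, $\partial_{s_j}\Phi=\langle\psi_j\rangle\in[0,\beta s_j]$. The maximizer thus has $s_j\in[S,2S]$, which is interior. The second-order condition gives
$$\langle\psi_j^2\rangle-\langle\psi_j\rangle^2\le\partial^2_{s_j}\Phi\le2\beta .$$
We use this to bound the covariance of $\varphi$ and $\psi_j(U^1)$ in (12). Since $c_j^{11}$ is constant up to $O(\eta)$, we get
$$\Big|(L-\zeta)\langle\varphi\,c_j^{1,L+1}\rangle-\sum_{l=2}^L\langle\varphi\,c_j^{1l}\rangle-(1-\zeta)\langle\varphi\rangle\langle c_j^{12}\rangle\Big|\le\frac1S+C_{N_0}\eta.\tag{13}$$
Let $T^{12}=\frac12(M^{12}-M^{21})$ be the skew part of the overlap. Its entries are, up to sign, $\frac12\operatorname{Im}\rho$. If $S$ is large and $\eta$ is small, then (13) and Lemma 3 imply
$$\langle\|T^{12}\|\rangle\le K^2\delta.\tag{14}$$

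**Step 5: Derivative in $t$.** Let $v_i^l$ be the gradient of $\lambda_{i,\theta t}$ at the argument of replica $l$, and let $\Lambda^1=\sum_iv_i^1v_i^{1\top}$. The arguments of two replicas have cross-covariance $tM^{12}+(1-t)Q$. Gaussian interpolation and (10) give
$$\partial_t\Phi=-\frac\theta2\operatorname{tr}(\Delta\langle\Lambda^1\rangle)+\frac{\beta-1}2\sum_i\big\langle v_i^{1\top}(Q-M^{12})v_i^2\big\rangle+O(C_\theta\beta\eta d).$$
The error collects the one-replica terms, which carry the factor $M^{11}-Q$. The formula extends to the endpoints by continuity.

We have $Q-M^{12}=D^{12}-T^{12}+O(\eta)$. The contribution of $T^{12}$ is $O(\beta\delta d)$ by (14). Since $D^{12}\succeq0$, the Cauchy–Schwarz inequality and exchangeability give
$$\sum_i\langle v_i^{1\top}D^{12}v_i^2\rangle\le\langle\operatorname{tr}(\Lambda^1D^{12})\rangle=\operatorname{tr}\big(\langle\Lambda^1\rangle\langle D^{12}\rangle\big)+O\big((1/S+C_{N_0}\eta)d\big).$$
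The equality is (13) with $L=1$, applied to the linear kernels and to the entries of $\Lambda^1/(Cd)$. Using (11), we conclude that
$$\partial_t\Phi\le Cd\Big(1-\theta+\beta\delta+\beta/S+\beta(C_\theta+C_{N_0})\eta\Big).$$
Choose $\theta$ close to 1, then $\beta\ge\max(2,R/\epsilon)$, then $\delta$, $S$, and $\eta\le\epsilon$, so that the right-hand side is less than $\epsilon d$. Then $\partial_t\Psi<0$ at the maximizer, which forces $t=0$.

**Step 6: Endpoints.** The $\ell_\beta$ norm over $\mathcal W$ lies between the maximum and $e^{\epsilon d}$ times the maximum. By Step 4, the parameters $s$ change $\Psi$ by $O(1)$. At $t=0$, the $g_i$ integrate out to $\prod_ik_i$, so
$$\max\Psi\le\log\mathsf N(a)+\epsilon d+O(1).$$
At $t=1$, the inequality $\lambda_{i,\theta}\le\lambda_{i,1}$ shows that the logarithm of the left-hand side of (9) is at most $\max\Psi+\epsilon d+O(1)$. This proves (9). Since $\epsilon$ is arbitrary, the theorem follows. ∎

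## 5 Relating the Objective to the Evidence

### 5.1 Lower Bound: Proof of Proposition 2

We use Theorem 2 as a Kraft inequality, in the spirit of minimum-description-length arguments [20]. For $i>n_1$, let $q_i=q(y_i|x_i)$ and $k_i(W)=\bar p_W(y_i|x_i)$. For $i\le n_1$, let $q_i=P_I(y_i|0)$ and let $k_i(W)$ be given by (6) with $\Pi=0$. Define
$$\mathcal B(W)=\sum_{i=1}^n\log\frac{q_i}{k_i(W)} .$$
Denote by $F^A(W)$ the left-hand side in Proposition 2. It equals $\sum_i\ell_\Delta(y_i,W^\top x_i)+\frac12\operatorname{tr}(AW^\top W)$ plus the right-hand side of (8).

**Bound under the null law.** Let $\mathcal W$ be an $\eta\sqrt d$-net of the ball, of size $e^{O(d)}$. Extend the null law by drawing $\xi$ from its true conditional law given $D_{n_1}$. The event $\Omega=\{\sum_{i>n_1}\|\Pi x_i\|^2\le2K\alpha\}$ has probability tending to one under the true law.

We apply Theorem 2 under the null law to the last $k$ samples, enlarging $R$ if necessary. The field $\mathcal G$ is generated by $D_{n_1}$, $\xi$, all labels, and the $\Pi x_i$. The remaining factor $\prod_{i>n_1}q_i$ does not depend on $W$ and integrates to one over the labels. We then apply Theorem 2 in the same way to the first $n_1$ samples, with $\Pi=0$. Together with (8), this yields
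$$\mathbb E_{\rm null}\Big[\mathbf 1_\Omega\max_{W\in\mathcal W}e^{-F^A(W)+\mathcal B(W)}\Big]\le e^{o(d)}.$$

**Change of measure.** The true law has density $Ze^\iota$ with respect to the extended null law. Here, $\iota$ is the log-ratio of the densities of $\xi$ given $D_n$ and given $D_{n_1}$. Under the true law, $\mathbb E\iota\le I(W_0;\xi)$ and $\mathbb Ee^{-\iota}\le1$, so that $\iota=o_P(d)$. Markov's inequality now gives
$$F^A(W)\ge-\log Z+\mathcal B(W)-o_P(d)\tag{15}$$
uniformly on $\mathcal W$. With probability tending to one, $X$ has bounded operator norm. On this event, $F^A$ and $\mathcal B$ are $C\sqrt d$-Lipschitz on the ball. Letting $\eta\downarrow0$ extends (15) to the whole ball.

**Evaluation of $\mathcal B$.** Given $(W_0,D_{n_1},\xi)$, the last $k$ samples are i.i.d. The conditional density of $y_i$ given $\Pi x_i$ is
$$P_{W_0^\top(I-\Pi)W_0/d}(\,\cdot\,|W_0^\top\Pi x_i).$$
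Given $(D_{n_1},\xi)$, the quantity $\|\Pi W_0-m\|^2$ has mean at most $K\|\mathrm{Cov}\|=o_P(d)$. By Lemma 1, the above density is therefore within $o_P(1)$ of $q$ in $L_2$.

The terms $\log(q_i/k_i(W))$ are bounded. They depend on $W$ only through the bounded, finite-dimensional pair of Step 1 in Section 4, with Lipschitz constant $C(1+\sqrt d\|\Pi x_i\|)$. Chebyshev's inequality on a finite grid of such pairs gives, uniformly in $W$,
$$\sum_{i>n_1}\log\frac{q_i}{k_i(W)}=k\,\mathrm{KL}(q\|\bar p_W)+o_P(d).$$
The same argument, conditionally on $W_0$, shows that the sum over $i\le n_1$ is $n_1$ times a divergence, plus $o_P(d)$. It is thus at least $-o_P(d)$. Substitution in (15) completes the proof. ∎

### 5.2 Upper Bound: Proof of Proposition 1

We evaluate the objective at the average of many posterior samples. The use of many replicas with a prescribed overlap is due to Subag [21].

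Apply Lemma 1 with all $n$ samples. Along a subsequence, $\hat Q$ converges in law. The limit is supported on the compact set $\{Q:\ 0\preceq Q\prec I,\ c(I-Q)\le C\}$. Choose a point $Q$ of the support that maximizes $h(Q,I-Q)$, and put $\Delta=I-Q$. Then $h(Q,\Delta)\ge r_\xi(n)-o(1)$, and (5) gives the second assertion.

**Admissible tuples.** Fix $L\ge2$, and let $\Sigma$ be the $LK\times LK$ matrix with diagonal blocks $I$ and off-diagonal blocks $Q$. It is positive definite, with $\det\Sigma=(\det\Delta)^{L-1}\det(\Delta+LQ)$. Let $\mathcal A$ be the set of tuples $(W^1,\dots,W^L)$ whose overlaps $W^{l\top}W^{l'}/d$ are within $\eta$ of the blocks of $\Sigma$. Here, $\eta$ is sufficiently small in terms of $L$. The constants $C$ below do not depend on $L$.

By Lemma 1 and the choice of $Q$, we have $\mu_\xi^{\otimes L}(\mathcal A)\ge\frac12$ with probability bounded away from zero. On this event, the data-processing inequality gives
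$$-\log\mu^{\otimes L}(\mathcal A)\le2L\,\mathrm{KL}(\mu_\xi\|\mu)+2\log2=o_P(d).\tag{16}$$

Let $\bar W$ be the average of the tuple. A change of measure to rows with law $N(0,\Sigma)$, together with $\operatorname{tr}\Sigma=LK$, shows that
$$\log\gamma^{\otimes L}(\mathcal A)\le\frac{Ld}2\log\det\Delta+Cd\log L.\tag{17}$$
On $\mathcal A$, we have $\|\bar W\|^2/d=\operatorname{tr}Q+O(1/L)$, so that
$$L\Big(\tfrac12\|\bar W\|^2+d\,c(\Delta)\Big)\le-\frac{Ld}2\log\det\Delta+Cd.\tag{18}$$

**Contribution of one sample.** Let $(z^l)\sim N(0,\Sigma)$, with average $\bar z$. The differences $u^l=z^l-\bar z$ are independent of $\bar z$. They are distributed as i.i.d. $N(0,\Delta)$ vectors conditioned on a zero sum. If $\mathsf g_\Delta$ denotes the $N(0,\Delta)$ density, then, for any $e\in\mathbb R^K$, the density of $(u^l)_{l<L}$ is
$$\frac{\prod_{l\le L}\mathsf g_\Delta(u^l)}{\mathsf g_{L\Delta}(0)}=e^{\frac L2e^\top\Delta^{-1}e}\,\frac{\prod_{l\le L}\mathsf g_\Delta(u^l-e)}{\mathsf g_{L\Delta}(0)},\qquad u^L=-\sum_{l<L}u^l .$$
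We multiply this density by $\prod_lP(y|\bar z+u^l)$, bound the factor with $l=L$ by $e^\kappa\mathsf g_\Delta(0)$, and integrate the others. Choosing $e$ to attain the maximum in (3) gives
$$\mathbb E\Big[e^{L\ell_\Delta(y,\bar z)}\prod_{l\le L}P(y|z^l)\Big]\le e^{2\kappa}L^{K/2}\qquad\text{for every }y.\tag{19}$$
The integrand is bounded and $\Sigma$ is nonsingular. By continuity in total variation, (19) persists, with an extra factor 2, for $z^l=W^{l\top}x$ and any tuple in $\mathcal A$.

**Combining the estimates.** Consider
$$Y=\int_{\mathcal A}e^{LF_\Delta(\bar W)}\prod_{l,i}P(y_i|W^{l\top}x_i)\,d\gamma^{\otimes L}\ \ge\ e^{L\min F_\Delta}\,Z^L\,\mu^{\otimes L}(\mathcal A).$$
By (17)–(19), its null expectation is at most $e^{Cd\log L}$. Since $Z\le e^{\kappa n}$, the same holds under the true law with a larger $C$. Markov's inequality and (16) show that
$$\min F_\Delta+\log Z\le Cd\,\frac{\log L}L$$
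with probability bounded away from zero. The left-hand side satisfies the hypotheses of Lemma 2. It is therefore at most $Cd(\log L)/L+o_P(d)$. As $L$ is arbitrary, the proposition follows. ∎

## 6 Conclusion

We have shown that ERM with weight decay loses nothing against Bayesian averaging in Gaussian multi-index models, away from jumps of the learning curve. The loss is explicit up to a $K\times K$ matrix, which the proof obtains as a limiting posterior covariance. This matrix can be chosen from the link, $n$, and $d$ alone, although we give no closed form for it. In the hard phases, the remaining difficulty is the computational one of finding a near-global minimizer. Unknown links and a number of indices that grows with the dimension are outside our analysis.

## Appendix: Symmetry of the Overlaps

Panchenko [22] proved that the Ghirlanda–Guerra identities force matrix overlaps to be symmetric. We need a version for the shifted identities (13). Our proof adapts the counting argument behind Talagrand's positivity principle [23].

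**Lemma 3.** *For every $\zeta\in(0,1)$, $R>0$, and $\delta>0$, there is an integer $N_0$ with the following property. Let $(u^l)_{l\ge1}$ be exchangeable random vectors in $\mathbb C^d$ with $\|u^l\|^2\le R$, and put $\rho^{ll'}=\langle u^l,u^{l'}\rangle$. Suppose that*
$$\Big|(L-\zeta)\,\mathbb E\varphi\,c(\rho^{1,L+1})-\sum_{l=2}^L\mathbb E\varphi\,c(\rho^{1l})-(1-\zeta)\,\mathbb E\varphi\ \mathbb Ec(\rho^{12})\Big|\le\frac1{N_0}$$
*for all $L\le N_0$, all functions $\varphi$ of $(\rho^{ll'})_{l,l'\le L}$ with $|\varphi|\le1$, and all $c(\rho)=\operatorname{Re}(\rho^p\bar\rho^{\,p'})$ with $p+p'\le N_0$. Then $\mathbb E|\operatorname{Im}\rho^{12}|\le\delta$.*

*Proof.* Otherwise, a weak limit of counterexamples is an exchangeable, Hermitian, positive-semidefinite array with $\mathbb E|\operatorname{Im}\rho^{12}|\ge\delta$. It satisfies the identities exactly for continuous $\varphi$. The functions $c$ span the real polynomials that are invariant under conjugation. Hence the identities extend to all bounded Borel $\varphi$ and all bounded conjugation-invariant Borel $c$.

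Pick $a+\mathrm ib$ with $b\ne0$ in the support of $\rho^{12}$. For $0<\tau<|b|$, let
$$\mathcal C=\big\{\rho:\ |\operatorname{Re}\rho-a|\le\tau,\ \big||\operatorname{Im}\rho|-|b|\big|\le\tau\big\}.$$
Let $\pi_L$ be the probability that $\rho^{1l}\in\mathcal C$ for all $2\le l\le L$. Then $\pi_2>0$, and the identities give $(L-\zeta)\pi_{L+1}\ge(L-1)\pi_L$. Consequently,
$$(L-1)\pi_L\ge\pi_2\prod_{l=2}^{L-1}\frac l{l-\zeta}\longrightarrow\infty .$$
Call an index $l\le L$ *central* if $\rho^{ll'}\in\mathcal C$ for every other $l'\le L$. The expected number of central indices is $L\pi_L$, which is unbounded. Thus, for every $N$, there is an $N\times N$ matrix $\mathbf A+\mathrm i\mathbf B\succeq0$ whose diagonal lies in $[0,R]$ and whose other entries lie in $\mathcal C$. Here, $\mathbf A$ is real symmetric and $\mathbf B$ is real skew-symmetric.

Let $v=\mathbf 1/\sqrt N$ and $\mathbf P=I-vv^\top$. Both matrices $\mathbf P(\mathbf A\pm\mathrm i\mathbf B)\mathbf P$ are positive semidefinite, so their product has nonnegative trace. This gives
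$$\|\mathbf{PBP}\|\le\|\mathbf{PAP}\|\le\|\mathbf A-a\mathbf 1\mathbf 1^\top\|\le\tau N+2R\sqrt N .$$
The vector $\mathbf Bv$ is orthogonal to $v$. The Cauchy–Schwarz inequality for the form $\mathbf A+\mathrm i\mathbf B$, applied to these two vectors, yields $\|\mathbf Bv\|^2\le RN\|\mathbf{PAP}\|$. Therefore,
$$N(N-1)(|b|-\tau)^2\le\|\mathbf B\|^2=\|\mathbf{PBP}\|^2+2\|\mathbf Bv\|^2\le N^2\big(\tau^2+2R\tau+o(1)\big).$$
This is impossible when $\tau$ is small and $N$ is large. ∎
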